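# Integrate-and-fire neurons with excitatory and inhibitory reversal potentials: a continued-fraction solution and obstructions to closed forms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Integrate-and-fire neurons receiving Poissonian conductance impulses with excitatory and inhibitory reversal potentials are considered. The fluctuation-driven leaky model is solved for exponentially distributed excitatory conductances and arbitrarily distributed inhibitory conductances. Its steady-state rate, interspike-interval Laplace transform and firing-rate response are convergent series generated by a single continued fraction. When both conductances are exponentially distributed, two familiar kinds of formula are then shown not to exist. First, for the leaky model, the rate as a function of applied current satisfies no algebraic differential equation, provided that the inverse mean conductances do not differ by an integer and the threshold avoids a countable set. Second, for every analytic current-voltage relation with a simple zero between the inhibitory reversal potential and threshold, and for almost all pairs of presynaptic rates, the rate as a function of reset cannot be expressed by quadratures. This includes the exponential integrate-and-fire model below rheobase.

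## I. Introduction

The steady-state rate of a neuron and its response to modulated input are the quantities from which the states and stability of spiking networks are calculated [1]. A model with finite-amplitude synaptic input was introduced by Stein [2], and its version with reversal potentials was studied by Tuckwell [3]. Exact results for the rate have generally required one of these ingredients, or inhibition, to be removed.

In the diffusion approximation the steady-state rate is a repeated integral, both without reversal potentials [4] and with them [5]. For excitation alone, exponentially distributed pulses give repeated integrals for general current-voltage relations [6]. For current-based excitation and inhibition, the leaky model was solved in terms of definite integrals by Richardson and Swarbrick [7], and other inhibitory distributions were treated in [8]. Power-series solutions are known for a Jacobi diffusion with downward jumps [9] and for additive excitatory renewal input [10].

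The population equations with finite amplitudes and both reversal potentials were treated numerically in [11]. Richardson [12] reduced them to differential equations for exponentially distributed conductances. That work left the analytical rate and response under combined excitation and inhibition as an open problem. It also suggested that the steady-state rates of the leaky (LIF) and exponential (EIF) models might have a simple solution, or at least a simple approximation.

Here the rate and response of the fluctuation-driven LIF are obtained exactly, with exponential excitation and any inhibitory distribution (Theorems 1 and 2). Simpler exact formulas are then ruled out for generic parameters when both distributions are exponential. Theorem 3 excludes, for the LIF, integrals of the type found in [7]. Theorem 4 excludes repeated integrals of the type found in [4–6], for every analytic current-voltage relation with a simple subthreshold zero. Sections II and III describe the single-neuron and population dynamics, Section IV treats the LIF and Section V treats non-linear models.

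## II. Dynamics of a neuron

Time is measured in units of the membrane time constant $\tau$. The voltage is rescaled to $x=(v-\epsilon_{\rm i})/(\epsilon_{\rm e}-\epsilon_{\rm i})$, so that the inhibitory and excitatory reversal potentials lie at $0$ and $1$. Between inputs $dx/dt=f(x)$, with $f(0)\ge0$. Excitatory and inhibitory impulses arrive as independent Poisson processes of rates $a>0$ and $b\ge0$. An impulse of conductance $h$ acts by

$$x\mapsto 1-(1-x)e^{-h}\quad\text{(excitation)},\qquad x\mapsto xe^{-h}\quad\text{(inhibition)}.\tag{1}$$

The conductances are independent. The excitatory ones are exponentially distributed with mean $1/\beta$. The inhibitory ones have an arbitrary distribution on $(0,\infty)$ unless stated otherwise.

When $x$ passes the threshold $\theta\in(0,1)$, a spike is registered and $x$ is reset to $x_{\rm re}\in[0,\theta)$. The LIF and EIF correspond to

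$$f(x)=\rho-x\qquad\text{and}\qquad f(x)=\rho-x+\delta\, e^{(x-x_{\rm T})/\delta}.\tag{2}$$

The parameter $\rho$ is an affine function of any constant applied current. The LIF is called *fluctuation driven* when $0\le\rho<\theta$.

### Threshold crossing

An excitatory impulse received at $x$ triggers a spike with probability

$$q(x)=\left(\frac{1-\theta}{1-x}\right)^{\beta}\ge q(0)>0.\tag{3}$$

The time $\mathcal T$ to the next spike therefore has an exponentially bounded tail. For a function $\psi$ on $[0,\theta]$, define

$$A_{\rm e}\psi(x)=\frac{\beta}{(1-x)^\beta}\int_x^\theta(1-y)^{\beta-1}\psi(y)\,dy,\qquad A_{\rm i}\psi(x)=\mathbb E\,\psi(xe^{-h}),\tag{4}$$

where the expectation is over the inhibitory conductance. The process killed at its first spike has generator

$$L\psi=f\psi'+a(A_{\rm e}\psi-\psi)+b(A_{\rm i}\psi-\psi).\tag{5}$$

Integrating $((1-x)^\beta\chi)'$ from $x$ to $\theta$ gives the implication

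$$(1-x)\chi'=\beta(\chi-\psi)\quad\Longrightarrow\quad A_{\rm e}\psi=\chi-\chi(\theta)\,q.\tag{6}$$

This expresses the lack of memory of an exponential overshoot, a standard tool in first-passage problems [13].

### Differential form of the backward equation

Let $T(x)$ be the mean of $\mathcal T$ starting from $x$, so that the steady-state rate is $r=1/T(x_{\rm re})$. Suppose in this subsection that inhibition is also exponential, with mean $1/\beta_{\rm i}$, and write

$$\kappa_{\rm e}=\frac{\beta}{1-x},\qquad\kappa_{\rm i}=-\frac{\beta_{\rm i}}{x},\qquad\kappa=\kappa_{\rm e}-\kappa_{\rm i}>0 .$$

On any subinterval of $(0,\theta)$ where $f\neq0$, conditioning on the first impulse shows that $T$ is continuously differentiable and $LT=-1$. Put $Y_j=A_jT-T$ for $j={\rm e},{\rm i}$. Differentiating Eq. (4) gives $Y_j'=\kappa_jY_j-T'$, and hence

$$Y_j'=\kappa_jY_j+\frac{aY_{\rm e}+bY_{\rm i}+1}{f},\qquad j={\rm e},{\rm i}.\tag{7}$$

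This is the backward counterpart of the flux equations of [12]. The *homogeneous system* is Eq. (7) with the term $1$ omitted.

## III. Population dynamics

Suppose that $f(\theta)<0$, so that only excitatory impulses cause spikes. With the reset included, the generator is $G=f\partial_x+aB_{\rm e}+bB_{\rm i}$, where

$$B_{\rm e}\psi=A_{\rm e}\psi+\psi(x_{\rm re})\,q-\psi,\qquad B_{\rm i}\psi=A_{\rm i}\psi-\psi .\tag{8}$$

Operators act on measures from the right. The integral of $\psi$ against a measure $\nu$ on $[0,\theta]$ is written $\nu(\psi)$, and $\nu_k=\nu(x^k)$.

By Eq. (3), resets occur from every state at a rate of at least $aq(0)$. There is consequently a unique steady state $\bar P$, and $\nu e^{tG}$ decays exponentially in total variation whenever $\nu$ has zero mass. For such $\nu$ and $\operatorname{Re}\lambda\ge0$, the measure $\nu R_\lambda=\int_0^\infty e^{-\lambda t}\,\nu e^{tG}\,dt$ exists and is continuous in $\lambda$.

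Let the population start from $\bar P$, and let the rates be $a+\delta_{\rm e}(t)\ge0$ and $b+\delta_{\rm i}(t)\ge0$, with bounded modulations of any size. Both operators in Eq. (8) have norm at most $2$. The Duhamel expansion of the voltage distribution $P_t$ in powers of the modulations therefore converges for every $t$, because its $n$th term has norm at most $(Ct)^n/n!$ for a constant $C$. The Laplace transforms of the $n$th-order kernels, taken in the $n$ successive time gaps, are

$$\bar P\,B_{j_1}R_{\lambda_1}\cdots B_{j_n}R_{\lambda_n}.\tag{9}$$

The firing rate is $(a+\delta_{\rm e}(t))P_t(q)$. For modulations $\hat ae^{i\omega t}$ and $\hat be^{i\omega t}$, its first-order term approaches $\hat re^{i\omega t}$, where the firing-rate response is

$$\hat r=\hat a\,\bar P(q)+a\,\big[\bar P(\hat aB_{\rm e}+\hat bB_{\rm i})R_{i\omega}\big](q).\tag{10}$$

## IV. Leaky Integrate & Fire model

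Inhibition acts diagonally on powers of $x$, and Eq. (6) reduces excitation to a first-order differential equation. This suggests an expansion about the inhibitory reversal potential. Define

$$w_k=\frac{\Gamma(k+\beta)}{k!\,\Gamma(\beta)},\qquad \eta_k=1-\mathbb E\,e^{-kh},\qquad\Lambda_k=k+b\eta_k+\frac{ak}{k+\beta}.\tag{11}$$

The inhibitory distribution enters only through $\eta_k$, which equals $k/(k+\beta_{\rm i})$ in the exponential case.

For $\operatorname{Re}\lambda\ge0$, consider the downward recursion

$$u_k=\frac{a\,s_{k+1}+\rho(k+\beta)u_{k+1}}{\lambda+\Lambda_k},\qquad s_k=s_{k+1}+\frac{\beta u_k}{k+\beta},\tag{12}$$

started from $(u_M,s_M)=(0,1)$, and let $M\to\infty$. This is the classical method for selecting the minimal solution of a three-term recurrence [14]. Appendix A shows that for $|\rho|<1$ the limit exists, with $u_k=O(1/k)$ and $s_k\to1$. For $k\ge1$ it is continuous in $\lambda$, including at $\lambda=0$, and holomorphic in $\rho$.

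For $\lambda\neq0$ the series

$$\psi(x)=\sum_{k\ge0}w_ku_kx^k,\qquad\chi(x)=\sum_{k\ge0}w_ks_kx^k\tag{13}$$

thus converge for $|x|<1$. Since $s_0-u_0=s_1$, the combination

$$\Delta(\lambda)=\chi(\theta)-\psi(x_{\rm re})=s_1+\sum_{k\ge1}w_k\big(s_k\theta^k-u_kx_{\rm re}^k\big)\tag{14}$$

extends continuously to $\lambda=0$.

### LIF steady-state rate

**Theorem 1.** *Consider the LIF with $0\le\rho<\theta$, exponential excitatory conductances and any inhibitory distribution. For $\operatorname{Re}\lambda\ge0$ and $\lambda\ne0$, the interspike interval satisfies*

$$\mathbb E\,e^{-\lambda\mathcal T}=\frac{\psi(x_{\rm re})}{\chi(\theta)}.\tag{15}$$

*The steady-state rate is given by*

$$\frac1r=\frac{1}{a+\rho\beta t_1}\left[1+\beta\sum_{k\ge1}\frac{\theta^k-t_kx_{\rm re}^k}{k!}\prod_{j=1}^{k-1}\big(j+\beta-\beta t_j\big)\right],\tag{16}$$

*where $t_k$ is the continued fraction generated by*

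$$t_k=\frac{a+\rho(k+\beta)\,t_{k+1}}{a+k+b\eta_k+\rho\beta\, t_{k+1}},\tag{17}$$

*started from $t_M=0$ with $M\to\infty$.*

*Proof.* Use $(k+1)w_{k+1}=(k+\beta)w_k$ and $A_{\rm i}x^k=(1-\eta_k)x^k$. Comparison of coefficients then shows that Eq. (12) is equivalent to

$$(1-x)\chi'=\beta(\chi-\psi),\qquad(\rho-x)\psi'+a(\chi-\psi)+b(A_{\rm i}\psi-\psi)=\lambda\psi.\tag{18}$$

By Eq. (6),

$$(\lambda-L)\psi=a\chi(\theta)\,q.\tag{19}$$

The spike hazard is $aq(x(t))$, so Dynkin's formula gives, for every starting point $x\in[0,\theta]$,

$$\psi(x)=\chi(\theta)\,\mathbb E_x\!\int_0^{\mathcal T}e^{-\lambda t}\,a\,q(x(t))\,dt=\chi(\theta)\,\mathbb E_x\,e^{-\lambda\mathcal T}.$$

If $\chi(\theta)$ were zero, then $\psi$ and, by Eq. (6), $\chi$ would vanish on $[0,\theta]$. This contradicts $s_k\to1$, and Eq. (15) follows.

Now let $\lambda\downarrow0$. Only the $k=0$ terms in Eq. (13) are singular, and $\lambda\chi(\theta)$ tends to $N=as_1+\rho\beta u_1$, evaluated at $\lambda=0$. There $u_k>0$ and $s_k\ge1$ for $k\geq1$, so $N>0$. Hence

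$$\frac1r=\lim_{\lambda\downarrow0}\frac{1-\mathbb E\,e^{-\lambda\mathcal T}}{\lambda}=\frac{\Delta(0)}{N}.\tag{20}$$

Put $t_k=u_k/s_k$ at $\lambda=0$. Equation (12) becomes Eq. (17) together with $s_{k+1}/s_k=(k+\beta-\beta t_k)/(k+\beta)$. Therefore

$$\frac{w_ks_k}{s_1}=\frac{\beta}{k!}\prod_{j=1}^{k-1}(j+\beta-\beta t_j),$$

and Eq. (20) becomes Eq. (16). ∎

*Example.* The conductance-based neuron of Fig. 2b in [12] corresponds to $\tau=20$ ms, $a=7.86$, $b=13$, $\beta=39$, $\beta_{\rm i}=37/3$, $\rho=1/7$, $x_{\rm re}=3/14$ and $\theta=2/7$. Equation (17) gives $t_1\simeq0.868$, and the sum in Eq. (16) is $3.24$. Thus $1/r\simeq10.0$, or a rate of $5.0$ Hz, which is the value found there numerically.

*Mean-driven firing.* When $\rho>\theta$ the drift can also cross threshold. For $\lambda>0$, run Eq. (12) upwards from arbitrary $(u_0,s_0)$. The one-step matrix tends to $\operatorname{diag}(1/\rho,1)$, so the series (13) converge for $|x|<\min(\rho,1)$. Dynkin's formula now reads

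$$\psi(x)=\psi(\theta)\,\mathbb E_x[e^{-\lambda\mathcal T};\text{ drift crossing}]+\chi(\theta)\,\mathbb E_x[e^{-\lambda\mathcal T};\text{ jump crossing}].$$

Together with Eq. (6), this shows that the linear map $(u_0,s_0)\mapsto(\psi(\theta),\chi(\theta))$ is injective. There is therefore a unique choice with $\psi(\theta)=\chi(\theta)=1$, and for it $\mathbb E\,e^{-\lambda\mathcal T}=\psi(x_{\rm re})$.

### LIF firing-rate response

The response requires only the moments of the steady state, and each of these is a finite expression in $r$. For $0\le j\le k$, let

$$p_{kj}=\frac{\beta w_j}{(k+\beta)w_k},\qquad D_k=x_{\rm re}^k-\sum_{j\le k}p_{kj}\theta^j .$$

**Theorem 2.** *Under the assumptions of Theorem 1, the moments $m_k=\bar P(x^k)$ are given by $m_0=1$ and*

$$\Lambda_km_k=k\rho\,m_{k-1}+a\sum_{j<k}p_{kj}m_j+rD_k,\qquad k\ge1.\tag{21}$$

*At every real frequency $\omega$ the firing-rate response is*

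$$\hat r=\frac{1}{\Delta(i\omega)}\left[\hat a\,s_1+\sum_{k\ge1}w_km_k\Big(\hat a\,(s_k-u_k)-\hat b\,\eta_ku_k\Big)\right],\tag{22}$$

*with $u_k$ and $s_k$ evaluated at $\lambda=i\omega$. More generally, let $\nu$ have zero mass and $\operatorname{Re}\lambda\ge0$. Then $\mu=\nu R_\lambda$ satisfies $\mu_0=0$ and*

$$a\,\mu(q)=\frac1{\Delta(\lambda)}\sum_{k\ge1}w_ku_k\nu_k,\tag{23}$$

$$(\lambda+\Lambda_k)\mu_k=k\rho\,\mu_{k-1}+a\sum_{j<k}p_{kj}\mu_j+a\,\mu(q)D_k+\nu_k,\qquad k\ge1.\tag{24}$$

*Proof.* The polynomial $\sum_{j\le k}p_{kj}x^j$ solves the differential equation in (6) when $\psi$ is replaced by $x^k$. Hence

$$B_{\rm e}x^k=\sum_{j\le k}p_{kj}x^j-x^k+D_kq,\qquad B_{\rm i}x^k=-\eta_kx^k.\tag{25}$$

For continuously differentiable $\phi$, one has $\bar P(G\phi)=0$ and $\mu((\lambda-G)\phi)=\nu(\phi)$. Taking $\phi=x^k$ and using $r=a\bar P(q)$ gives Eqs. (21) and (24).

Next take $\phi=\psi$ from Eq. (13), with $\lambda\neq0$. Equation (19) gives $(\lambda-G)\psi=a\Delta(\lambda)q$. Moreover $\Delta(\lambda)=\chi(\theta)(1-\mathbb E\,e^{-\lambda\mathcal T})$ is non-zero, because $\mathcal T$ has a density. This proves Eq. (23).

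Finally, Eq. (6) gives $B_{\rm e}\psi=\chi-\psi-\Delta(\lambda)q$. Substituting $\nu=\bar P(\hat aB_{\rm e}+\hat bB_{\rm i})$ into Eq. (23) cancels the first term of Eq. (10) and leaves

$$\hat r=\frac{\hat a\,\bar P(\chi-\psi)+\hat b\,\bar P(A_{\rm i}\psi-\psi)}{\Delta(i\omega)}.$$

The series converge uniformly on $[0,\theta]$, so this is Eq. (22). The case $\lambda=0$ follows by continuity, since $\Delta(0)=N/r>0$. ∎

Equations (23)–(25) give the action on moments of every factor in Eq. (9). They therefore determine every order of the convergent expansion of Section III.

### Dependence on the applied current

A function $y(\rho)$ is *differentially algebraic* if it satisfies a non-trivial polynomial equation in $\rho,y,y',\dots,y^{(n)}$. This class is closed under arithmetic, composition and integration. It contains the elementary functions and the hypergeometric functions with fixed parameters.

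Siegert's rate [4] is differentially algebraic in the applied current. So is the current-based rate of [7]. Its reciprocal is a Laplace integral of powers and exponentials, with the current as transform variable, and so obeys a linear differential equation. With both reversal potentials present this property is lost.

**Theorem 3.** *Consider the LIF with both conductances exponential, $a,b>0$ and $\beta-\beta_{\rm i}\notin\mathbb Z$. Fix the reset. For all but countably many thresholds $\theta\in(x_{\rm re},1)$, the function $\rho\mapsto r$ on $(0,\theta)$ is not differentially algebraic.*

The proof is given in Appendix B. It rests on showing that the monodromy of Eq. (7) around the two reversal potentials varies with the current.

## V. Non-linear Integrate & Fire models

For $b=0$, the excitatory component of Eq. (7) is a scalar first-order equation, and $T$ follows by quadratures for any $f$. It is now shown that inhibition generically destroys this property, even when additional special functions of voltage are allowed.

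Fix countably many functions, each meromorphic near $(0,\theta)$ and independent of $a$ and $b$, and include $x$ and $f$ among them. Let $\mathcal K$ be the field generated over $\mathbb C$ by these functions and their derivatives. A function is *expressible by quadratures* over $\mathcal K$ if, on some subinterval, it lies in a field obtained from $\mathcal K$ by finitely many adjunctions of algebraic functions, primitives and exponentials of primitives. The expression and its constants may depend on $a$ and $b$ in any way.

**Theorem 4.** *Let both conductances be exponential. Let $f$ be real analytic on $[0,\theta]$, with $f(0)\ge0$ and a simple zero $x_{\rm s}\in(0,\theta)$. For all $(a,b)\in(0,\infty)^2$ outside a countable union of algebraic curves, the function $x_{\rm re}\mapsto r$ is not expressible by quadratures over $\mathcal K$ on any subinterval of $(0,\theta)$.*

*Proof.* Put $z=x-x_{\rm s}$, so that $f=-\gamma z+O(z^2)$ with $\gamma\ne0$. Choose a countable algebraically closed field $C_0\subset\mathbb C$ containing $x_{\rm s}$, $\beta$, $\beta_{\rm i}$ and the Laurent coefficients at $x_{\rm s}$ of the generators of $\mathcal K$. Let $F=C_0((z))$, and let $E$ be the subfield of $\mathbb C((z))$ generated by $\mathbb C$ and $F$. Then $\mathcal K\subset E$.

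Assume that $a$ and $b$ are algebraically independent over $C_0$, which excludes countably many algebraic curves. Write $c=a+b$.

*Step 1: the Riccati equation has no algebraic solution.* For a non-zero solution of the homogeneous system, $y=a(Y_{\rm e}/Y_{\rm i}-1)$ satisfies

$$fy'+y(y+c)=f\kappa\,(a+y).\tag{26}$$

Suppose that Eq. (26) has a solution algebraic over $E$, and expand it as a Puiseux series in $z$. Its order cannot be negative, since $y^2$ would then dominate every other term. Its constant term is therefore $0$ or $-c$. Replacing $y$ by $y+c$ gives the same equation with $(a,c)$ replaced by $(a-c,-c)$, so the constant term may be taken to be $0$. A least non-integer exponent $e$ would force $c=\gamma e\in C_0$, which is impossible. Thus $y=\sum_{j\ge1}y_jz^j$.

All the $y_j$ lie in one finitely generated $C_0$-algebra, by Eisenstein's classical argument. Indeed, $y$ is a simple root of a polynomial $Q$ with coefficients in $\mathcal A[[z]]$, for some finitely generated $C_0$-algebra $\mathcal A\subset\mathbb C$. Let $Q'(y)=\alpha z^m+\cdots$ with $\alpha\neq0$. For $j>m$, the coefficient of $z^{j+m}$ in $Q(y)=0$ shows that $\alpha y_j\in\mathcal A[y_1,\dots,y_{j-1}]$. So every $y_j$ belongs to $\mathcal B=\mathcal A[a,c,1/\alpha,y_1,\dots,y_m]$.

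By Chevalley's theorem, the image of the dominant map $\operatorname{Spec}\mathcal B\to\operatorname{Spec}C_0[a,c]$ contains a non-empty Zariski-open set. Each $C_0$-point of that set lifts to a homomorphism $\mathcal B\to C_0$, which can be applied to the coefficients of $y$. Hence, for every large integer $n$, Eq. (26) with $c=n\gamma$ has a power-series solution vanishing at $z=0$ for infinitely many values of $a$.

On the line $c=n\gamma$, however, the coefficient of $z^j$ in Eq. (26) reads

$$(n-j)\gamma\,y_j+\sum_{i=1}^{j-1}y_iy_{j-i}=a\,[z^j](f\kappa)+\ell_j(y_1,\dots,y_{j-1}),\tag{27}$$

where $\ell_j$ is linear with coefficients in $C_0$. For $j<n$, induction shows that $y_j$ is a polynomial in $a$ with leading term $-\gamma e_j\,(a\kappa(x_{\rm s})/\gamma)^j$, where

$$e_1=\frac1{n-1},\qquad e_j=\frac{1}{n-j}\sum_{i=1}^{j-1}e_ie_{j-i}>0 .$$

At $j=n$ the first term of Eq. (27) vanishes. What remains is a polynomial equation for $a$ whose coefficient of $a^n$ is a non-zero multiple of $\sum_ie_ie_{n-i}>0$. It has finitely many roots, which is a contradiction.

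*Step 2: reduction to a solution rational in the rates.* A scalar homogeneous linear equation over $\mathcal K$ that has a non-zero solution expressible by quadratures also has a non-zero solution whose logarithmic derivative is algebraic over $\mathcal K$ [15, Sec. 1.5]. Apply this to the second-order equation obtained by eliminating $Y_{\rm i}$. Such a solution would make $Y_{\rm e}/Y_{\rm i}$ algebraic, contrary to Step 1. The homogeneous system therefore has no non-zero solution expressible by quadratures. By Step 1 it also has none in $E^2$.

Suppose that $T=1/r$ is expressible by quadratures. Since $Y_j'=\kappa_jY_j-T'$, so is $Y$. The adjunctions can now be removed one at a time (compare [16]).

- If the last adjoined element $t$ is algebraic, the normalised trace of $Y$ solves Eq. (7) in the preceding field.
- If $t$ is a transcendental primitive or exponential, the maps $t\mapsto t+\mathrm{const}$ or $t\mapsto\mathrm{const}\cdot t$, respectively, are differential automorphisms. They change $Y$ by a homogeneous solution, which must be zero. So $Y$ does not involve $t$.

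Equation (7) thus has a solution $Y\in\mathcal K^2$, and it is the only solution in $E^2$.

Automorphisms of $\mathbb C$ over $C_0(a,b)$ act on $E$ coefficientwise and preserve Eq. (7). They fix $Y$, so its Laurent coefficients lie in $C_0(a,b)$. Write $QY_j=Q_j$, where $Q\neq0$ and $Q_j$ are finite $\mathbb C$-linear combinations of elements of $F$. Apply coefficientwise a $C_0(a,b)$-linear map $\mathbb C\to C_0(a,b)$ that does not annihilate $Q$. This shows that $Y\in F(a,b)^2$.

*Step 3: no solution is rational in the rates.* The numbers $a$ and $b$ are algebraically independent over $F$, as is seen coefficientwise. Put $p=a/c$ and expand at high total input rate:

$$Y=c^m\big(Z+O(1/c)\big),\qquad0\ne Z\in F(p)^2 .$$

Equation (7) reads $f(Y_j'-\kappa_jY_j)=c\,(pY_{\rm e}+(1-p)Y_{\rm i})+1$. It forces $m\ge-1$ and $pZ_{\rm e}+(1-p)Z_{\rm i}=-\sigma$, where $\sigma=1$ if $m=-1$ and $\sigma=0$ otherwise. Subtracting its two components shows that $W=Z_{\rm e}-Z_{\rm i}$ obeys

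$$W'=(\kappa_{\rm e}-p\kappa)W-\sigma\kappa .\tag{28}$$

If $\sigma=0$, then $W\ne0$ and the right side has higher degree in $p$ than the left. Hence $\sigma=1$ and $W=\sum_{n\ge0}W_np^{-n-1}$, with $W_0=-1$ and $\kappa W_{n+1}=\kappa_{\rm e}W_n-W_n'$. In terms of

$$g=(1-x)^\beta,\qquad\xi=\log\frac{x^{\beta_{\rm i}}}{(1-x)^\beta},$$

for which $g'=-\kappa_{\rm e}g$ and $\xi'=\kappa$, the solution of this recursion is $gW_n=-(-\partial_\xi)^ng$.

Because $W$ is rational in $p$, a Hankel determinant $\det(W_{i+j})_{0\le i,j\le n}$ vanishes. Up to a non-zero factor, this is the Wronskian of $g,\partial_\xi g,\dots,\partial_\xi^ng$. So $g$ satisfies a linear equation in $\xi$ with constant coefficients, and is an exponential polynomial.

As $x$ runs over $(0,1)$, $\xi$ runs over the real line and $g$ falls from $1$ to $0$. An exponential polynomial that is bounded on the real line is almost periodic, so it cannot tend to zero unless it vanishes identically. This contradiction completes the proof. ∎

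*Exceptional rates.* Some curves do have to be excluded. Take the fluctuation-driven LIF with $\beta=2$, on the line $(1-\rho)\beta_{\rm i}=1+a-b$. With $\zeta=1/(1-x)$, put

$$U=\log\zeta+\frac{\zeta-1}{\beta_{\rm i}},\qquad V=U+\frac12+\frac{\zeta}{\beta_{\rm i}}+\frac{(1-\rho)\zeta^2}{a\beta_{\rm i}}.$$

Then $A_{\rm i}U=\log\zeta$ and $(1-x)V'=2(V-U)$. Equations (5) and (6) give the elementary result

$$\frac1r=\frac{V(\theta)-U(x_{\rm re})}{1+a/2+b/\beta_{\rm i}}.$$

## VI. Discussion

The steady-state rate and firing-rate response sought in [12] for the fluctuation-driven LIF are given by Eqs. (16) and (22). Only excitation has to be exponentially distributed, so the solution also covers fixed-amplitude, gamma and long-tailed inhibition.

The solution also locates the source of the difficulty. For shunting inhibition, $\rho=0$, the continued fraction terminates and $t_k=a/(a+k+b\eta_k)$. With exponential inhibition, Eq. (16) then consists of generalised hypergeometric series. An infinite fraction appears only when the resting potential and the two reversal potentials are three distinct voltages.

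Theorems 3 and 4 show that the absence of formulas like those for current-based or excitatory-only input is a property of the model. Both concern generic parameters and precisely defined classes of expressions. They do not exclude simple approximations, and Theorem 3 does not address special functions whose parameters depend on the current. A counterpart of Eq. (16) for the EIF has not been obtained here. By Theorem 4, no finite number of quadratures can provide one at generic input rates below rheobase.

## Appendix A: Convergence of the recursion

Put $v_k=ku_k$. The second equation in (12) gives $s_{k+1}=1+\beta\sum_{j>k}u_j/(j+\beta)$. The recursion started at $M$ is therefore

$$v_k=\frac{k}{\lambda+\Lambda_k}\left[a+a\beta\sum_{j>k}\frac{v_j}{j(j+\beta)}+\rho\,\frac{k+\beta}{k+1}\,v_{k+1}\right]$$

for $1\le k<M$, with $v_k=0$ for $k\ge M$.

Since $|\lambda+\Lambda_k|\ge k$, the linear part acting on bounded sequences $(v_k)_{k\ge n}$ has norm at most $a\beta/n+|\rho|(1+\beta/n)$. For large $n$ this is less than $1$, uniformly in $M$ and $\operatorname{Re}\lambda\ge0$, and locally uniformly in $|\rho|<1$.

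The solution is then a uniformly convergent Neumann series. By dominated convergence, each component tends as $M\to\infty$ to the corresponding component of the untruncated series. The limit is bounded in $k$, continuous in $\lambda$ and holomorphic in $\rho$. Thus $u_k=O(1/k)$ and $s_k\to1$. The finitely many indices $k<n$ follow from Eq. (12).

## Appendix B: Proof of Theorem 3

The link between varying monodromy and differential transcendence in a parameter comes from parameterised differential Galois theory [17,18]. A direct argument is given here.

### Reduction to the differential system

Call a germ in $(x,\rho)$ *$\rho$-algebraic* if it and its $\rho$-derivatives satisfy a non-zero polynomial with constant coefficients. Such germs form a field that contains $x$ and $\rho$, and the property survives analytic continuation. This field is closed under $\partial_x$, because differentiating a minimal equation for $y$ in $x$ gives a non-trivial linear differential equation in $\rho$ for $\partial_xy$, with $\rho$-algebraic coefficients.

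Suppose that the conclusion of the theorem fails for uncountably many $\theta$. For each of them, $1/r$ and its $\rho$-derivatives generate a field of finite transcendence degree over $\mathbb Q$, and so satisfy a polynomial with integer coefficients. One polynomial must serve for uncountably many $\theta$. Since Eq. (20) is jointly analytic, that polynomial serves for all $(\theta,\rho)$.

Let

$$Y_{\rm e}=\lim_{\lambda\to0}\frac{\psi-\chi}{N},\qquad Y_{\rm i}=\lim_{\lambda\to0}\frac{\psi-A_{\rm i}\psi}{N}.$$

These functions are holomorphic for $|x|<1$ and do not depend on the threshold. They solve Eq. (7), by Eq. (18) and $\lambda\psi\to N$. Equation (20) gives $\partial_\theta(1/r)=-\kappa_{\rm e}(\theta)Y_{\rm e}(\theta)$. Hence $Y_{\rm e}$ is $\rho$-algebraic, and so is $Y_{\rm i}$ by Eq. (7). For $0<\rho<1$, the function $Y_{\rm e}$ is unbounded as $x\uparrow1$, because $s_k-u_k\to1$ and $\sum w_k=\infty$.

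### The monodromy depends on the current

Let $d=\beta-\beta_{\rm i}\notin\mathbb Z$. Consider the homogeneous system near the circle $|x|=2$, for small complex $\varepsilon=1/\rho$. At $\varepsilon=0$ it is diagonal, with distinct multipliers $e^{-2\pi i\beta}$ and $e^{-2\pi i\beta_{\rm i}}$.

The first eigensolution persists for small $\varepsilon$. Its ratio $v=Y_{\rm i}/Y_{\rm e}=\varepsilon v_1+O(\varepsilon^2)$ is single valued and obeys $v'=-\kappa v+(1-v)(a+bv)/f$. At first order,

$$x(x-1)\,v_1'=(xd+\beta_{\rm i})\,v_1+ax(x-1).$$

The single-valued solution is unique, because $d\notin\mathbb Z$. It is the series $\sum_{n\le1}c_nx^n$, convergent for $|x|>1$, with

$$c_1=\frac{a}{1-d},\qquad c_0=-\frac{\beta c_1}{d},\qquad c_n=\frac{n+1+\beta_{\rm i}}{n-d}\,c_{n+1}\quad(n<0).$$

In particular $c_{-1}=a\beta\beta_{\rm i}/[d(1-d^2)]$, and the multiplier is

$$\exp\oint\Big(\kappa_{\rm e}+\frac{a+bv}{f}\Big)dx=\exp\left(-2\pi i\beta+\frac{2\pi i\,ab\,\beta\beta_{\rm i}}{d(1-d^2)}\,\varepsilon^2+O(\varepsilon^3)\right).$$

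It is not constant, since $ab\neq0$. The product of the two multipliers is constant, so their sum is not.

The circle is a product of simple loops about $0$ and $1$. Move $\rho$ within $\mathbb C\setminus\{0,1\}$ to a point $\rho_0\in(0,1)$, deforming the loops so that they avoid it. Base them at a real point $x_0$ with $\max(\rho_0,x_{\rm re})<x_0<1$. Traces continue analytically during this motion.

The residues at $0$ and $1$ have eigenvalues $\{0,-\beta_{\rm i}\}$ and $\{0,-\beta\}$. After multiplication by constant scalars, the two loops therefore give holomorphic matrices $M_0(\rho),M_1(\rho)\in{\rm SL}_2(\mathbb C)$. Their traces are $2\cos\pi\beta_{\rm i}$ and $2\cos\pi\beta$, and $\operatorname{tr}M_0M_1$ is not constant. Adjust $\rho_0$ along the real axis so that this last trace has non-zero derivative and is transcendental over $\mathbb Q(\cos\pi\beta,\cos\pi\beta_{\rm i})$.

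### Density of the Taylor coefficients

Let $\mathcal R_n=\mathbb C[t]/(t^{n+1})$ with $t=\rho-\rho_0$. Let $H_n\subset{\rm SL}_2(\mathcal R_n)$ be the Zariski closure of the group generated by the truncated Taylor series of $M_0$ and $M_1$. Further truncation maps $H_n$ onto $H_m$ for $m<n$. It will be shown that $H_n={\rm SL}_2(\mathcal R_n)$.

*Order zero.* A proper algebraic subgroup of ${\rm SL}_2(\mathbb C)$ is finite, reducible, or contained in the normaliser of a maximal torus. The first case is excluded by the transcendence of $\operatorname{tr}M_0M_1$. So is the second, because the traces $\tau_1,\tau_2,\tau_3$ of a reducible pair and its product satisfy $\tau_1^2+\tau_2^2+\tau_3^2-\tau_1\tau_2\tau_3=4$. In the remaining case two of these three traces vanish. This would make both $\beta$ and $\beta_{\rm i}$ half-integers, contrary to $d\notin\mathbb Z$.

*Order one.* The kernel of $H_1\to H_0$ is a conjugation-invariant subspace of $t\,\mathfrak{sl}_2$, so it is zero or everything. If it were zero, $H_1$ would be a Levi subgroup, and hence conjugate to the constant subgroup ${\rm SL}_2(\mathbb C)$. No trace would then contain a term in $t$, contrary to the choice of $\rho_0$.

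*Higher orders.* The Lie algebra of $H_n$ now contains elements $X+O(t)$ and $tX+O(t^2)$ for every $X\in\mathfrak{sl}_2$. Since $[\mathfrak{sl}_2,\mathfrak{sl}_2]=\mathfrak{sl}_2$, taking brackets gives $t^jX+O(t^{j+1})$ for every $j$. Thus $H_n={\rm SL}_2(\mathcal R_n)$.

This group is perfect, so the commutator subgroup of $\langle M_0,M_1\rangle$ is also dense in it. The scalar normalisations cancel in commutators, which are therefore true monodromy matrices.

### Completion of the proof

Continue $Y$ from $x_0$ along the real axis, once around $1$, and back. Let $Z$ be the resulting change. It is a $\rho$-algebraic solution of the homogeneous system.

The solution $Z$ is non-zero at $\rho=\rho_0$. To see this, note that Eq. (7) has a one-parameter family of solutions holomorphic at $x=1$. The value $Y_{\rm i}(1)$ is free, the Taylor recursion divides only by positive integers and by $k+\beta$ with $k\ge0$, and the series converges because the pole is simple. If $Z$ were zero, subtracting one of these solutions from $Y$ would give a homogeneous solution that is single valued and unbounded near $1$. The difference of two holomorphic solutions gives a second single-valued solution, independent of the first. The monodromy at $1$ would then be trivial, contradicting $H_0={\rm SL}_2(\mathbb C)$.

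Let $Q\neq0$ be a polynomial with $Q(Z_{\rm e},\partial_\rho Z_{\rm e},\dots,\partial_\rho^nZ_{\rm e})=0$. Continuation around a loop preserves this identity and replaces $Z(x_0,\rho)$ by $M(\rho)Z(x_0,\rho)$, where $M$ is the monodromy matrix of the loop. Now $Z(x_0,\rho_0)\ne0$, and ${\rm SL}_2(\mathcal R_n)$ acts transitively on the vectors of $\mathcal R_n^2$ with non-zero constant term. The values of $(Z_{\rm e},\dots,\partial_\rho^nZ_{\rm e})$ at $(x_0,\rho_0)$, taken over all loops, are therefore Zariski dense in $\mathbb C^{n+1}$. Hence $Q=0$, a contradiction. ∎

## References

[1] N. Brunel and V. Hakim, Neural Comput. **11**, 1621 (1999).

[2] R. B. Stein, Biophys. J. **5**, 173 (1965).

[3] H. C. Tuckwell, J. Theor. Biol. **77**, 65 (1979).

[4] A. J. F. Siegert, Phys. Rev. **81**, 617 (1951).

[5] M. J. E. Richardson, Phys. Rev. E **69**, 051918 (2004).

[6] F. Droste and B. Lindner, J. Comput. Neurosci. **43**, 81 (2017).

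[7] M. J. E. Richardson and R. Swarbrick, Phys. Rev. Lett. **105**, 178102 (2010).

[8] S. Olmi, D. Angulo-Garcia, A. Imparato and A. Torcini, Sci. Rep. **7**, 1577 (2017).

[9] G. D'Onofrio, P. Patie and L. Sacerdote, *Jacobi processes with jumps as neuronal models: a first passage time analysis*, arXiv:2205.08237.

[10] Y. Wang and J. Zhang, *Exact mean first-passage time and a Poisson-smoothing crossover in renewal shot noise*, arXiv:2611.18675.

[11] D. Q. Nykamp and D. Tranchina, J. Comput. Neurosci. **8**, 19 (2000).

[12] M. J. E. Richardson, Phys. Rev. E **109**, 024407 (2024); arXiv:2403.07670.

[13] M. Jacobsen and A. T. Jensen, Stochastic Process. Appl. **117**, 1330 (2007).

[14] W. Gautschi, SIAM Rev. **9**, 24 (1967).

[15] M. van der Put and M. F. Singer, *Galois Theory of Linear Differential Equations* (Springer, 2003).

[16] J. H. Davenport and M. F. Singer, J. Symbolic Comput. **2**, 237 (1986).

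[17] P. J. Cassidy and M. F. Singer, IRMA Lect. Math. Theor. Phys. **9**, 113 (2007).

[18] C. Mitschi and M. F. Singer, Bull. London Math. Soc. **44**, 913 (2012).
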